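# Border artefacts in spatial partition-based variable screening

Claude

*Autonomous unpublished manuscript*

## Summary

Spatial partition-based screening regresses an outcome on the voxels of each region of an atlas and ranks the voxels by their fitted coefficients. We ask where its false positives lie. We consider a Matérn image of smoothness $\nu$ in dimension $d\ge2$, a continuously differentiable signal of compact support, and regions of fixed size, as the voxel spacing $h$ tends to zero. The signal is taken to be nonnegative if $\nu+d/2$ is an integer. For almost every position of the signal outside a Lipschitz region, the population coefficients on the border of that region exceed the true coefficients by a factor of exact order $h^{-\nu-d/2}$ in root mean square. For a box aligned with the grid and a randomly positioned signal, this order is attained at all but an arbitrarily small proportion of the border voxels. In the Gaussian linear model, if the sample size dominates the region size times the logarithm of the number of voxels, nearly all of these inactive voxels outrank every active voxel lying away from the borders. Goodness-of-fit weighting, standardization and maximizing over a fixed number of atlases do not remove the artefact.

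**Keywords:** False positive; Infill asymptotics; Kriging; Matérn covariance; Partition; Spatial variable screening.

## 1. Introduction

Imaging studies record far more voxels than subjects, so the predictors are often screened before a joint model is fitted. Sure independence screening (Fan & Lv, 2008) examines them one at a time. Later methods account for dependence through a conditioning set (Barut et al., 2016), blocks of correlated predictors (He et al., 2019) or random subspaces (Tian & Feng, 2023).

Kang et al. (2017) proposed fitting one regression in each group of a partition and ranking all predictors by their coefficients. For images, their groups are anatomical regions or other sets of contiguous voxels. They established sure screening and bounded the number of selected variables. Such results do not say where the false positives are, or how they rank against the true signals. Both questions matter when the output is read as a map of the brain.

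A simple example suggests the answer. Let the predictors have unit variance and $\mathrm{corr}(X_j,X_l)=0.9^{|j-l|}$, and let $Y=X_{11}+\cdots+X_{20}+\varepsilon$. Group the predictors in consecutive blocks of ten. One group is exactly the active set, so this partition is optimal in the terminology of Kang et al. (2017), and each active predictor receives population coefficient 1. By the Markov property, every other group passes its whole association with $Y$ to the member nearest the signal. Hence $X_{10}$ and $X_{21}$ receive $0.9+\cdots+0.9^{10}=5.86$, and $X_{31}$ receives $2.04$. The three largest statistics belong to inactive predictors at the ends of groups.

We show that this behaviour persists for Matérn fields of every smoothness in two or more dimensions, Markov or not, and that it grows without bound as the resolution improves. For a smooth signal in generic position outside a region of $m$ voxels, the border coefficients exceed the true coefficients by a factor of exact order $m^{1/2+\nu/d}$. This holds in root mean square for Lipschitz regions, and at a typical border voxel for boxes aligned with the grid. A sign condition on the signal is imposed when $\nu+d/2$ is an integer. For the exponential covariance, which Kang et al. (2017) used in their spatial simulation, the factor is $m^{3/4}$ in the plane and $m^{2/3}$ in three dimensions.

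Boundary effects in linear prediction have a long history. Geostatisticians know that kriging gives large weights to the ends of a string of observations (Deutsch, 1994), and that near observations can screen out distant ones (Stein, 2002). With continuous observation, optimal filters have singular parts on the boundary when the spectrum is rational (Ramm, 2005), and the boundary behaviour of fractional equations on smooth domains is well understood (Eskin, 1981; Grubb, 2015). In kernel interpolation, boundaries limit the attainable error rate (Johnson, 2001; Karvonen et al., 2025; see also Wenzel, 2026). This theory concerns prediction errors or continuum solutions, whereas screening depends on the individual coefficients on a grid. To our knowledge, the lower bounds in Theorems 2 and 3, and their consequences for ranking, are new. The matching upper bound adapts the translation method of Savaré (1998) and Borthagaray & Nochetto (2023) to a lattice.

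## 2. Spatial partition-based screening

Let $\{X(y):y\in\mathbb R^d\}$, with $d\ge2$, be a second-order stationary field with mean zero, unit variance and covariance function $\Phi$. For a spacing $0<h\le1$, the predictor at voxel $j\in\mathbb Z^d$ is $X_j=X(hj)$. We consider the scalar-on-image model

$$
Y=\beta_0+\eta_h+\varepsilon,\qquad \eta_h=\sum_j\beta_jX_j,\qquad \beta_j=h^d\,b(hj-x), \tag{1}
$$

where $\varepsilon$ has mean zero and finite variance and is uncorrelated with the field. The function $b$ is the shape of the signal and $x$ is its position; write $b_x=b(\cdot-x)$. The factor $h^d$ keeps the total signal stable, since $\eta_h$ converges in mean square to $\eta(x)=\int b_x(y)X(y)\,dy$.

A region is a bounded Lipschitz domain $D$, and its group is $S=\{j:hj\in D\}$. An atlas is a collection of disjoint regions whose groups make up the $p$ voxels of the image. Given $n$ independent subjects, the screening statistic $\hat\beta_j$ is the coefficient of $X_j$ in the least squares regression of $Y$ on an intercept and the group containing $j$. Its population version is $\bar\beta_j$. The procedure retains $\{j:|\hat\beta_j|\ge\gamma\}$ for a threshold $\gamma$.

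**Definition 1.** The depth of $j\in S$ is $\delta_j=h\min_{l\notin S}|j-l|$. The border of $S$ is $\partial S=\{j\in S:\delta_j=h\}$. A voxel is deep if $\delta_j\ge h^{1/2}$.

Throughout, $c$ and $C$ are positive constants that do not depend on $h$, and $\asymp$ denotes equality up to such constants. As $h\to0$, we have $|S|\asymp h^{-d}$ and $|\partial S|\asymp h^{1-d}$, and all but a proportion $O(h^{1/2})$ of the voxels in $S$ are deep.

Let $P_D$ and $P_S$ be the orthogonal projections onto the closed linear spans of $\{X(y):y\in D\}$ and $\{X_j:j\in S\}$. The variance explained by the region in the limit is

$$
R(x)=\mathrm{var}\{P_D\,\eta(x)\}.
$$

We say that the signal lies outside $D$ if $x$ belongs to $\Omega$, the unbounded component of $\{x:\mathrm{supp}(b_x)\cap\bar D=\emptyset\}$. When $D$ and the support of $b$ are convex, this is the only component. For $x\in\Omega$, every voxel of $S$ is inactive.

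## 3. Ranking properties

We begin with the population coefficients, which depend only on second moments. The following conditions are required.

*Condition 1.* The covariance is Matérn: $\hat\Phi(\xi)=c_0(1+|\xi|^2)^{-\alpha}$, where $\alpha=\nu+d/2$ and $\nu>0$.

*Condition 2.* The function $b$ is continuously differentiable, has compact support and is not identically zero. If $\alpha$ is an integer, then $b\ge0$.

Condition 1 takes the correlation range as the unit of length, and $\nu=1/2$ gives the exponential covariance. Some restriction on $b$ is needed for integer $\alpha$. Indeed, if $b=(1-\nabla^2)^\alpha\psi$ with $\psi$ smooth and compactly supported, then $\eta(0)$ is uncorrelated with the field outside the support of $\psi$.

Our first result shows that the bias decays with depth.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. For every region $D$, every $x\in\mathbb R^d$ and every $t\ge h$,*

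$$
\sum_{j\in S:\,\delta_j\ge t}(\bar\beta_j-\beta_j)^2\le Ch^d\,t^{1-2\alpha},\qquad
|\bar\beta_j-\beta_j|\le Ch^d\,\delta_j^{-\alpha-(d-1)/2}\quad(j\in S).
$$

*The same constant $C$ serves for all $x$ and all translates of $D$.*

At a fixed depth, the coefficients are therefore $O(h^d)$, like the true ones. On the border, Theorem 1 allows a root mean square as large as $h^{d-\alpha}$. The next result shows that this order is attained.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold, and let $D$ be a region.*

*(i) If $\nabla R(x)\ne0$, then as $h\to0$,*

$$
\Big(\frac1{|\partial S|}\sum_{j\in\partial S}\bar\beta_j^{\,2}\Big)^{1/2}\asymp h^{d-\alpha}.
$$

*(ii) For Lebesgue-almost every $x\in\Omega$, $\nabla R(x)\neq0$.*

Part (i) also covers regions that overlap the signal. The idea behind it is that moving the signal by one voxel is equivalent to adding a layer of voxels on one side of the region and removing a layer on the other. The explained variance then changes by an amount of order $h$. These voxels are nearly determined by their neighbours, so they can produce such a change only through very large coefficients.

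Theorem 2 leaves open whether a few voxels, such as those at corners, carry the whole effect. For boxes we show that they do not.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold and that $D$ is a box with faces parallel to the coordinate hyperplanes. Let $x$ be drawn from any fixed probability density on $\Omega$, and let $J$ be uniform on $\partial S$ and independent of $x$. For every $\epsilon>0$ there exist $0<c<C<\infty$ such that*

$$
\liminf_{h\to0}\ \mathrm{pr}\big(c\,h^{d-\alpha}\le|\bar\beta_J|\le C\,h^{d-\alpha}\big)\ge1-\epsilon .
$$

The artefact thus covers every face of the box, including faces turned away from the signal. To pass to the sample statistics we need one further condition.

*Condition 3.* The field is Gaussian, and $\varepsilon$ is independent of it and normal with fixed positive variance. Each region of the atlas is a translate of one of finitely many fixed regions. As $n\to\infty$, $h\to0$ and $h^{-d}\log p=o(n)$.

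The number of regions may grow with $n$. For groups of size proportional to $n^{1/2}$, as recommended by Kang et al. (2017), Condition 3 permits $\log p=o(n^{1/2})$.

**Theorem 4.** *Suppose that Conditions 1–3 hold and that the fixed region $D$ belongs to the atlas for all $n$. Let $M_n$ be the maximum of $|\hat\beta_l|$ over all deep voxels of the atlas, active or not.*

*(i) If $\nabla R(x)\neq0$, then $M_n/\max_{j\in\partial S}|\hat\beta_j|\to0$ in probability.*

*(ii) Let $D$ and $x$ be as in Theorem 3, with $x$ common to all subjects and independent of the images and errors. Then, in probability,*

$$
\frac{|\{j\in\partial S:|\hat\beta_j|>M_n\}|}{|\partial S|}\to1 .
$$

In part (ii), any threshold that retains even one deep active voxel also retains nearly the whole border of the inactive box. The conclusion holds simultaneously for any fixed number of such boxes. It does not require a poor atlas: if the support of the signal lies inside a single region, then all active voxels are eventually deep.

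Marginal screening behaves differently. Its population statistic at location $y$ converges to $(\Phi*b)(y-x)$. If $b$ is radial and nonincreasing, so is $\Phi*b$, and this limit is largest at the centre of the signal.

## 4. Extensions

### 4.1. Adjusted and combined statistics

Kang et al. (2017) also proposed multiplying each coefficient by the fraction of deviance explained in its group, and combining several partitions through the largest absolute coefficient. A third natural modification is to divide by the standard error. None of these changes the conclusion.

**Corollary 1.** *Theorem 4 remains true if $\hat\beta_j$ is replaced throughout by any one of the following:*

*(i) $\hat\beta_j$ times the sample coefficient of determination of its group;*

*(ii) the $t$-statistic of $\hat\beta_j$;*

*(iii) the maximum of $|\hat\beta_j|$ over a fixed number of atlases satisfying Condition 3, one of which contains $D$. In this case a voxel is called deep if it is deep in every atlas.*

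### 4.2. Logistic regression

For Gaussian images, the population results carry over to binary outcomes. The proportionality below is the argument of Li & Duan (1989); we also need uniform bounds on the factor.

**Proposition 1.** *Suppose that Conditions 1 and 2 hold, that the field is Gaussian, and that $\mathrm{logit}\,\mathrm{pr}(Y=1\mid X)=\beta_0+\eta_h$. The population logistic coefficients in a group $S$ equal $a\bar\beta_j$, where $\bar\beta_j$ is the coefficient under (1) and $c\le a\le1$. The constant $c>0$ does not depend on $h$, $x$ or $S$.*

Theorems 2 and 3 therefore hold for the logistic coefficients, and the logistic coefficients at deep voxels are $o(h^{d-\alpha})$.

### 4.3. Interior averaging

Theorem 1 suggests discarding the voxels near a border and averaging the rest. For $\psi\in C_c^\infty(D)$, define $T(\psi)=\sum_{j\in S}\psi(hj)\hat\beta_j$.

**Proposition 2.** *Suppose that Conditions 1–3 hold with $x$ fixed, and let $\delta$ be the distance from the support of $\psi$ to the boundary of $D$. Then $\mathrm{var}\{T(\psi)\}=O(n^{-1})$ and*

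$$
\limsup_{n\to\infty}\Big|E\{T(\psi)\}-\int\psi\,b_x\Big|\le C\delta^{-\alpha-(d-1)/2}\int|\psi| .
$$

*If $\alpha$ is an integer, the left-hand side is zero.*

The integer case includes the exponential covariance in three dimensions. There the regional fits that produce the artefact also give consistent estimates of smooth interior averages of the signal.

## 5. Discussion

These results do not contradict the sure screening theorems of Kang et al. (2017), which make no claim about the order of the selected variables. They do suggest that a map of highly ranked voxels should be compared with the outline of the atlas before it is interpreted.

Our analysis has several limitations. First, it is asymptotic, and the constants in the lower bounds become small for regions far from the signal. We have not assessed the size of the effect in any dataset. Second, the image contains no white measurement noise. Such noise acts as a ridge penalty and would limit the growth of the coefficients. Third, the statement about individual border voxels is proved only for boxes; for other regions we obtain the root mean square. Finally, the logistic result concerns population coefficients only.

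## Appendix

### A.1. Lattice Sobolev norms

For square-summable sequences on $\mathbb Z^d$, let $(f,g)=h^d\sum_jf_jg_j$ and $\hat f(\omega)=\sum_jf_je^{-ij\cdot\omega}$. On the torus, let $|\omega|$ denote the distance to $2\pi\mathbb Z^d$, and put

$$
\rho(\omega)=1+|\omega|/h,\qquad \|f\|_s^2=h^d(2\pi)^{-d}\int_{[-\pi,\pi]^d}\rho^{2s}|\hat f|^2\,d\omega .
$$

Then $\|f\|_0^2=(f,f)$ and $|(f,g)|\le\|f\|_s\|g\|_{-s}$. In these expressions a function on $\mathbb R^d$ stands for its values at the points $hj$. We write $H^s$ for the usual Sobolev space on $\mathbb R^d$, and $(\Delta_vf)_j=f_{j+v}-f_j$.

Let $(Kf)_j=h^d\sum_l\Phi(hj-hl)f_l$. By Poisson summation, $K$ is the Fourier multiplier

$$
\kappa(\omega)=\sum_{k\in\mathbb Z^d}\hat\Phi\{(\omega+2\pi k)/h\}\asymp\rho(\omega)^{-2\alpha}.
$$

Termwise differentiation gives $|\partial^\mu\kappa|\le C\kappa\,(h\rho)^{-|\mu|}$ for each multi-index $\mu$. The same inequality follows with $1/\kappa$ in place of $\kappa$. Write $Q=K^{-1}$, with $(Qf)_j=\sum_lQ_{j-l}f_l$, and $[K,\chi]=K\chi-\chi K$.

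**Lemma A1.** *The following hold uniformly in $h\le1$.*

*(i) $\|Kf\|_{s+2\alpha}\asymp\|f\|_s$. Also, $\|f\|_{s+t}\le Ch^{-t}\|f\|_s$ for $t\ge0$, and $\|\Delta_v^kf\|_{s-t}\le C(h|v|)^t\|f\|_s$ for $0\le t\le k$.*

*(ii) Let $\chi\in C_c^\infty(\mathbb R^d)$ and $\chi_y=\chi(\cdot-y)$. Uniformly in $y$,*

$$
\|\chi_yf\|_s+\|[K,\chi_y]f\|_{s+2\alpha+1}+\|[Q,\chi_y]f\|_{s-2\alpha+1}\le C\|f\|_s .
$$

*Moreover, $\int(\|\chi_yf\|_s^2+\|[K,\chi_y]f\|_{s+2\alpha+1}^2)\,dy\le C\|f\|_s^2$.*

*(iii) $|Q_j|\le Ch^{-2\alpha}|j|^{-d-2\alpha}$ for $j\ne0$.*

*(iv) For $s>d/2$, $\|g\|_s\le C\|g\|_{H^s}$. Conversely, every sequence $g$ extends to a function of $H^s$ norm at most $C\|g\|_s$.*

*Proof.* Part (i) follows from $\kappa\asymp\rho^{-2\alpha}$, $\rho\le C/h$ and $|e^{iv\cdot\omega}-1|\le\min(2,h|v|\rho)$.

For (ii), let $M_\xi$ denote multiplication by $e^{ih\xi\cdot j}$, so that

$$
\chi_y=(2\pi)^{-d}\int\hat\chi(\xi)e^{-i\xi\cdot y}M_\xi\,d\xi .
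$$

We have $\rho(\omega\pm h\xi)\le(1+|\xi|)\rho(\omega)$. The gradient bound on $\kappa$ then gives

$$
|\kappa(\omega)-\kappa(\omega-h\xi)|\le C(1+|\xi|)^{2\alpha+2}\rho(\omega)^{-2\alpha-1}.
$$

Hence $\|M_\xi f\|_s+\|[K,M_\xi]f\|_{s+2\alpha+1}$ is at most $\|f\|_s$ times a polynomial in $|\xi|$. As $\hat\chi$ decreases rapidly, the triangle inequality gives the first two uniform bounds, and Plancherel's theorem in $y$ gives the integrated bound. The remaining bound follows from $[Q,\chi]=-Q[K,\chi]Q$.

For (iii), fix an integer $k>d+2\alpha$ and put $z=\pi j/|j|^2$. The $k$th difference of $1/\kappa$ with step $z$ has $j$th Fourier coefficient of modulus $2^k|Q_j|$. Where $h+|\omega|\ge2k|z|$, the derivative bound shows that this difference is at most $Ch^{-2\alpha}|z|^k(h+|\omega|)^{2\alpha-k}$ in modulus. Elsewhere it is at most $Ch^{-2\alpha}|z|^{2\alpha}$. Both quantities are bounded by $Ch^{-2\alpha}|z|^k(|z|+|\omega|)^{2\alpha-k}$, whose integral is at most $Ch^{-2\alpha}|z|^{d+2\alpha}$.

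For (iv), the sampled sequence has transform $h^{-d}\sum_k\hat g(\xi_k)$, where $\xi_k=(\omega+2\pi k)/h$. Apply the Cauchy–Schwarz inequality with $\sum_k(1+|\xi_k|)^{-2s}\le C\rho^{-2s}$. For the converse, use the band-limited interpolant. ∎

We also use the fact that $H^\alpha$ is the reproducing kernel space of $\Phi$. Thus $g\in H^\alpha$ corresponds bijectively to a variable $\zeta_g$ in the closed span of the field, with $\mathrm{cov}\{\zeta_g,X(y)\}=g(y)$ and $\mathrm{var}(\zeta_g)\asymp\|g\|_{H^\alpha}^2$.

Let $f$ be continuously differentiable with compact support. The Riemann sums of $\int fX$ converge in mean square, and $\alpha>1$. Lemma A1(i) and (iv) therefore give

$$
\Phi*f\in H^{\alpha+1},\qquad \|Kf\|_{\alpha+1}\le C\|f\|_0\le C,\qquad\|Kf-\Phi*f\|_\alpha\to0 . \tag{A1}
$$

### A.2. Proof of Theorem 1

In this subsection $D$ is a region or a half-space $\{y:y_1>y^*\}$. For a square-summable sequence $g$, let $W_D[g]$ be the square-summable sequence $W$ that vanishes off $S$ and satisfies $KW=g$ on $S$. It exists and is unique because $K$ is bounded and coercive for each $h$. The normal equations state that

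$$
\bar\beta=h^d\,W_D[Kb_x]. \tag{A2}
$$

**Lemma A2.** *Let $W=W_D[g]$, $u=g-KW$ and $A^2=\|g\|_\alpha\|g\|_{\alpha+1}$. For $t\ge h$:*

*(i) $\|W\|_{-\alpha}+\|u\|_\alpha\le C\|g\|_\alpha$;*

*(ii) $\|u\,1\{\mathrm{dist}(hj,D)\le t\}\|_0\le CAt^{\alpha+1/2}$;*

*(iii) $\|(W-Qg)1\{j\in S,\delta_j\ge t\}\|_0\le CAt^{1/2-\alpha}$, and $|W_j-(Qg)_j|\le CA\delta_j^{-\alpha-(d-1)/2}$ for $j\in S$;*

*(iv) $\|W\|_0\le CAh^{1/2-\alpha}$.*

*The constants are unchanged by translating $D$.*

*Proof.* Part (i) follows from $(W,KW)=(W,g)$ and Lemma A1(i).

For (ii), the Lipschitz property provides $t_0>0$ and finitely many pairs $(\chi,v_0)\in C_c^\infty\times\mathbb Z^d$ with two properties:

- Every point within $t_0$ of the boundary has $\chi=1$ for some pair.
- If $y\in\mathrm{supp}\,\chi$, $0<\lambda\le t_0$ and $\mathrm{dist}(y,D)\le\lambda$, then $y+\lambda v_0\in D$.

To obtain them, take in each boundary chart a long integer vector close to the inward axis. For the half-space, take $\chi=1$ and $v_0=e_1$, the first coordinate vector; the commutator below then vanishes.

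Fix an integer $k\ge\alpha+1$. If $t>t_0/(2k)$, part (i) suffices. Otherwise put $v=\lceil t/h\rceil v_0$ and $U=\chi u$. Since $u$ vanishes on $S$, so does $\chi\Delta_vU$, which is therefore orthogonal to $W=Qg-Qu$. As $Q$ is symmetric and translation invariant,

$$
-\tfrac12(\Delta_vU,Q\Delta_vU)=(\Delta_vU,QU)=(\Delta_vU,\ \chi Qg+[Q,\chi]u).
$$

By Lemma A1 and part (i), the right-hand side is bounded in modulus by

$$
C\|\Delta_vU\|_{\alpha-1}(\|g\|_{\alpha+1}+\|u\|_\alpha)\le CtA^2 .
$$

Hence $\|\Delta_vU\|_\alpha\le CAt^{1/2}$, and Lemma A1(i) gives $\|\Delta_v^kU\|_0\le CAt^{\alpha+1/2}$. Now suppose that $j\notin S$, $\mathrm{dist}(hj,D)\le t$ and $\chi(hj)=1$. Then $j+v,\ldots,j+kv\in S$, so $u_j=(-1)^k(\Delta_v^kU)_j$. Summing over the pairs proves (ii).

For (iii), let $j\in S$ and $\delta_j\ge t$. Then

$$
(Qg-W)_j=\sum_{r=t,2t,4t,\ldots}\ \sum_{l:\ r\le h|j-l|<2r}Q_{j-l}u_l .
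$$

The inner sum involves only voxels within $2r$ of $D$. It has $O(r^dh^{-d})$ terms, and in each $|Q_{j-l}|\le Ch^dr^{-d-2\alpha}$. By Young's inequality and (ii), its $\|\cdot\|_0$ norm over these $j$ is at most $Cr^{-2\alpha}Ar^{\alpha+1/2}$. By the Cauchy–Schwarz inequality and (ii), its modulus is at most $Cr^{-d/2-2\alpha}Ar^{\alpha+1/2}$. Summing the two geometric series proves (iii).

For (iv), use (iii) with $t=h$, together with

$$
\|Qg\|_0\le C\|g\|_{2\alpha}\le Ch^{1/2-\alpha}\|g\|_{\alpha+1/2}\le Ch^{1/2-\alpha}A. \qquad∎
$$

Theorem 1 follows from Lemma A2(iii) with $g=Kb_x$, by (A1) and (A2).

### A.3. Proof of Theorem 2

The proof of (i) uses a lattice analogue of the Rellich–Pohozaev identity; see Ros-Oton & Serra (2014) for the fractional Laplacian.

Let $g=Kb_x$, with $W$ and $u$ as in Lemma A2. For a coordinate vector $e$, put $\Lambda=\Delta_e-\Delta_{-e}$. The operator $\Lambda K$ is antisymmetric, so $(W,\Lambda KW)=0$ and

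$$
(W,\Lambda g)=(W,\Lambda u).
$$

Only border voxels contribute to the right-hand side. Lemma A2(ii) therefore gives

$$
|(W,\Lambda g)|\le Ch^{\alpha+1/2}\,\|W1_{\partial S}\|_0 . \tag{A3}
$$

Since $D$ is open and the field is mean-square continuous, $P_S\to P_D$ strongly. Consequently,

$$
\begin{aligned}
h^{-1}(W,\Lambda g)&=\mathrm{cov}\Big\{P_S\eta_h,\ h^{d-1}\sum_l(\Lambda b_x)_lX_l\Big\}\\
&\to2\,\mathrm{cov}\Big\{P_D\eta(x),\int\partial_eb(y-x)X(y)\,dy\Big\}=-\partial_eR(x).
\end{aligned}
$$

If this limit is nonzero, (A3) gives $\|W1_{\partial S}\|_0\ge ch^{1/2-\alpha}$ for small $h$. Equivalently, $\sum_{j\in\partial S}\bar\beta_j^2\ge ch^{d+1-2\alpha}$. Lemma A2(iv) gives the reverse bound, which proves (i).

For (ii), write $q_x=\Phi*b_x$. We need the following lemma. For noninteger $\alpha$ it is a weak form of the anti-locality studied by Segal & Goodman (1965).

**Lemma A3.** *Let $\tau$ be a compactly supported distribution such that $\tau(q_x)=0$ for all large $|x|$. Under Conditions 1 and 2, $\Phi*\tau$ has compact support.*

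*Proof.* The hypothesis says that $b(-\,\cdot)*\Phi*\tau$ has compact support. By the Paley–Wiener–Schwartz theorem, there is an entire function $\Xi$ such that

$$
\hat b(-\xi)\hat\tau(\xi)=(1+\xi^{\rm T}\xi)^\alpha\,\Xi(\xi)\qquad(\xi\in\mathbb R^d).
$$

Suppose that $\alpha$ is not an integer. If $\Xi\not\equiv0$, restriction to a suitable line through the origin extends $(1+z^2)^\alpha$ to a meromorphic function on $\mathbb C$, which is impossible. Hence $\Xi\equiv0$. Since $\hat b\not\equiv0$, it follows that $\tau=0$.

Suppose that $\alpha$ is an integer, so that the identity holds on $\mathbb C^d$. For $d\ge2$, the zero set $Z$ of $1+\xi^{\rm T}\xi$ is a connected complex hypersurface, and the gradient of this polynomial does not vanish on it. At $\xi=ie_1\in Z$ we have $\hat b(-\xi)=\int b(y)e^{-y_1}dy>0$. Thus $\hat\tau$ vanishes on a nonempty open subset of $Z$, and hence on all of $Z$. It follows that $\hat\tau/(1+\xi^{\rm T}\xi)$ is entire. Repeating the argument shows that $\hat\tau/(1+\xi^{\rm T}\xi)^\alpha$ is entire.

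If the Fourier transform of a compactly supported distribution, divided by a polynomial, is entire, then the quotient is again the transform of a compactly supported distribution (Hörmander, 1990, Theorem 7.3.2). This proves the lemma. ∎

Let $\mathcal H$ be the quotient of $H^{\alpha+1}$ by the functions that vanish on $D$. The map $x\mapsto q_x$ is real analytic from $\Omega$ into $\mathcal H$. To see this, fix $x_0\in\Omega$. Since $\Phi$ is analytic away from the origin, $q_{x_0}$ extends holomorphically to a complex neighbourhood of $\bar D$. After multiplication by a cut-off equal to one on $D$ and supported close to $\bar D$, the Taylor series of $q_x$ in $x-x_0$ converges with all its derivatives for $x$ near $x_0$.

Now $R(x)=\mathrm{var}(P_D\zeta_{q_x})$ is a continuous quadratic form in $q_x\in\mathcal H$, so $R$ is analytic on $\Omega$. It tends to zero at infinity, because $\Phi$ and all its derivatives do. If it vanished throughout $\Omega$, Lemma A3 applied to a point mass in $D$ would show that $\Phi$ has compact support, whereas $\Phi>0$. Thus $R$ is not constant on the connected set $\Omega$, and its gradient vanishes only on a null set. ∎

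### A.4. Proof of Theorem 3

The upper bound follows from Theorem 1 and Markov's inequality. For the lower bound, we pass to a limit of the rescaled coefficients on a face. We then show that this limit is almost everywhere nonzero, by a duality argument of the kind used for Runge approximation.

Fix $y_0$ in the relative interior of a face, and let $B_r$ be the open cube of half-width $r$ centred at $y_0$. After permuting and reflecting coordinates, $D$ agrees in some $B_{4r}$ with $\mathbb H=\{y:y_1>y^*\}$. Let $\Gamma\subset\mathbb R^{d-1}$ be the part of the face in $B_r$, and let $j^*=\min\{i:hi>y^*\}$ index the first layer of voxels. A vector is called tangential if its first coordinate is zero.

For a sequence $f$, let $\pi_hf$ be the function on $\mathbb R^{d-1}$ equal to $h^\alpha f_{(j^*,j')}$ on $hj'+[0,h)^{d-1}$. Then

$$
\|\pi_hf\|_{L^2}=h^{\alpha-1/2}\|f\,1\{j_1=j^*\}\|_0 .
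$$

Define $L_hg=1_\Gamma\,\pi_hW_D[g]$. By Lemma A2(iv),

$$
\|L_hg\|_{L^2}^2\le C\|g\|_\alpha\|g\|_{\alpha+1}. \tag{A4}
$$

We shall localize by means of the identity

$$
K(\chi W)=\chi g+[K,\chi]W-\chi u,\qquad u=g-KW. \tag{A5}
$$

*Step 1: compactness.* Suppose that the sequences $V_h=W_{\mathbb H}[g_h]$ vanish outside a fixed bounded subset of $\mathbb R^d$ and that $\|g_h\|_{\alpha+1}\le C$. For tangential $v\in\mathbb Z^d$ we have $\Delta_vV_h=W_{\mathbb H}[\Delta_vg_h]$. Lemmas A1(i) and A2(iv) give

$$
\|\pi_hV_h\|_{L^2}\le C,\qquad\|\pi_h\Delta_vV_h\|_{L^2}^2\le Ch|v| .
$$

The squared $L^2$ distance between a step function and its translate by $z$ is a convex combination of the squared distances for the neighbouring lattice translates. For $\pi_hV_h$ it is therefore at most $C(|z|+h)$. By the Kolmogorov–Riesz theorem, $(\pi_hV_h)$ is relatively compact in $L^2$ along any sequence $h\to0$.

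Take $\chi\in C_c^\infty(B_{4r})$ equal to one on $B_{2r}$. For fixed $g\in H^{\alpha+1}$, the preceding argument applies to $V_h=\chi W_D[g]$, by (A5), Lemma A1(ii) and Lemma A2(i). Hence $(L_hg)$ is relatively compact. By separability, (A4) and Lemma A1(iv), every sequence $h\to0$ has a subsequence along which $L_hg\to Lg$ for all $g\in H^{\alpha+1}$. The limit $L$ is a bounded linear map from $\mathcal H$ to $L^2(\Gamma)$.

We work along such a subsequence. By (A4), for $g\in H^{\alpha+1}$,

$$
L_hg_h\to Lg\quad\text{whenever }\|g_h\|_{\alpha+1}\le C\text{ and }\|g_h-g\|_\alpha\to0. \tag{A6}
$$

*Step 2: $1_FL\neq0$ for every $F\subset\Gamma$ of positive measure.* Fix a nonzero $\psi\in C_c^\infty(\mathbb R^d)$. For integer $i$, put $g^{(i)}=\psi(\cdot-ihe_1)$ and

$$
E_i=(W_{\mathbb H}[g^{(i)}],g^{(i)})=\max_f\{2(f,g^{(i)})-(f,Kf)\},
$$

where $f$ ranges over sequences vanishing outside $\mathbb H$. If the support of $g^{(i)}$ is outside $\mathbb H$, then $E_i=0$. If it is inside, then $E_i\ge c$ for small $h$, on taking $f$ to be a small multiple of $g^{(i)}$. These two cases occur for values of $i$ that are $O(1/h)$ apart. Hence $E_i-E_{i-1}\ge ch$ for some $i$.

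For this $i$, write $g=g^{(i)}$, $W=W_{\mathbb H}[g]$ and $W'=W_{\mathbb H+he_1}[g]$. By translation invariance, $E_{i-1}=(W',g)=(W',KW)$, so

$$
ch\le E_i-E_{i-1}=(W,g-KW').
$$

Only the first layer contributes to the last expression. Lemma A2(ii), applied to $\mathbb H+he_1$, now yields $\|\pi_hW\|_{L^2}\ge c$.

Next take a nonzero smooth $\chi$ supported within $r/4$ of the origin, and put $g_y=\chi_yg+[K,\chi_y]W$. By Lemmas A1(ii) and A2(i),

$$
\int\|\pi_h(\chi_yW)\|_{L^2}^2\,dy=\|\chi\|_{L^2}^2\|\pi_hW\|_{L^2}^2\ge c,\qquad\int\|g_y\|_{\alpha+1}^2\,dy\le C .
$$

There is therefore a $y$ with $\|\pi_h(\chi_yW)\|_{L^2}>c\|g_y\|_{\alpha+1}$. The support of this $\chi_y$ meets the first layer, so for small $h$ a tangential lattice translation moves it into $B_r$. After translating and normalizing $\chi_yW$ and $g_y$, we obtain from (A5) sequences $V_h$ and $g_h$ such that:

- $\|\pi_hV_h\|_{L^2}=1$ and $\|g_h\|_{\alpha+1}\le C$;
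- $V_h$ vanishes outside $\mathbb H\cap B_r$;
- $KV_h=g_h$ on $\mathbb H$ and outside $B_r$.

By Step 1, along a further subsequence $\pi_hV_h$ converges to a function $f$ of norm one supported in $\bar\Gamma$. By Fubini's theorem, $1_Ff(\cdot-z)\neq0$ for some $z$, whose coordinates are necessarily at most $2r$ in modulus.

Translate $V_h$ and $g_h$ by tangential vectors in $h\mathbb Z^d$ that tend to $z$. The translated cube $B_r$ lies in $B_{4r}$, where $D$ and $\mathbb H$ agree. The translated sequences therefore satisfy $V_h=W_D[g_h]$.

Extend $g_h$ to $\mathbb R^d$ by Lemma A1(iv), and multiply it by a fixed smooth compactly supported function equal to one on $D$. This does not change $W_D[g_h]$. By the Rellich–Kondrachov theorem, a subsequence converges in $H^\alpha$ to some $g_0\in H^{\alpha+1}$. Then (A6) gives $Lg_0=1_\Gamma f(\cdot-z)$, so $1_FLg_0\ne0$.

*Step 3: $(Lq_x)(z)\neq0$ for almost every $(x,z)\in\Omega\times\Gamma$.* Near any $x_0\in\Omega$, analyticity gives

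$$
Lq_x=\sum_\mu a_\mu(x-x_0)^\mu,\qquad\sum_\mu\|a_\mu\|_{L^2}\,r_0^{|\mu|}<\infty,
$$

for some $r_0>0$. For almost every $z$, the series evaluated at $z$ converges absolutely near $x_0$ and is analytic in $x$. If the claim fails, then for some $x_0$ all the $a_\mu$ vanish on a common set $F$ of positive measure. By analytic continuation, $1_FLq_x=0$ for all $x\in\Omega$.

Let $\varphi\in L^2(F)$ and define $\tau(g)=\int_F\varphi\,Lg$. Then $\tau\in H^{-\alpha-1}$ is supported in $\bar D$, and $\Phi*\tau\in H^{\alpha-1}\subset L^2$. We show that $\Phi*\tau$ vanishes both outside and inside $D$.

By Lemma A3, $\Phi*\tau$ has compact support. It is analytic on the connected complement of $\bar D$, so it vanishes there. For $f\in C_c^\infty(D)$, the sequence $W_D[Kf]=f$ vanishes on the first layer when $h$ is small. By (A1) and (A6), $L(\Phi*f)=0$, so $\int f\,(\Phi*\tau)=\tau(\Phi*f)=0$. Thus $\Phi*\tau$ also vanishes in $D$.

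The boundary of $D$ is a null set, so $\Phi*\tau=0$ and hence $\tau=0$. As $\varphi$ was arbitrary, $1_FL=0$, contradicting Step 2.

*Step 4: conclusion.* By (A2), the values of the step function $L_hKb_x$ are the numbers $h^{\alpha-d}\bar\beta_j$ on the first layer. By (A1) and (A6), $L_hKb_x\to Lq_x$ in $L^2(\Gamma)$ for each $x$.

Let $z$ be uniform on $\Gamma$ and independent of $x$. Along our subsequence, $(L_hKb_x)(z)$ converges in probability to a variable that is almost surely nonzero. Every sequence $h\to0$ has such a subsequence, so

$$
\lim_{c\to0}\ \limsup_{h\to0}\ \mathrm{pr}\{|(L_hKb_x)(z)|<c\}=0 .
$$

For small $h$, finitely many patches $\Gamma$ cover the cells of all but an arbitrarily small proportion of $\partial S$. This proves the theorem. ∎

### A.5. Proofs of Theorem 4 and Corollary 1

Condition on $x$, and consider a group of size $m=O(h^{-d})=o(n)$. Let $\sigma^2$ be the residual variance of $Y$ given the group, so that $\mathrm{var}(\varepsilon)\le\sigma^2\le C$. Let $v_j$ be the residual variance of $X_j$ given the rest of the group, so that $v_j\ge h^{-d}\min\kappa\ge ch^{2\alpha-d}$.

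By normal regression theory, $\hat\beta_j-\bar\beta_j$ is distributed as $\sigma N(v_j\chi^2_{n-m})^{-1/2}$, where $N$ is standard normal and independent of the chi-squared variable. A union bound gives, uniformly in $x$,

$$
\max_j|\hat\beta_j-\bar\beta_j|=O_{\rm p}\{h^{d/2-\alpha}(n^{-1}\log p)^{1/2}\}=o_{\rm p}(h^{d-\alpha}). \tag{A7}
$$

At a deep voxel, Theorem 1 gives $|\bar\beta_l|\le Ch^{d-\alpha/2-(d-1)/4}$. This is $o(h^{d-\alpha})$ because $\alpha>d/2$. Hence $M_n=o_{\rm p}(h^{d-\alpha})$. Parts (i) and (ii) of Theorem 4 now follow from (A7) and Theorems 2 and 3, respectively.

For Corollary 1(i), all the weights are at most one. Since $m=o(n)$, the weight of $D$ converges in probability to $R(x)/[\mathrm{var}\{\eta(x)\}+\mathrm{var}(\varepsilon)]$. As $R\ge0$, this limit is positive whenever $\nabla R(x)\neq0$.

For (ii), chi-squared concentration shows that, with probability tending to one, all the standard errors are within constant factors of $(nv_j)^{-1/2}$. At a deep voxel, for an integer $k\ge\alpha$ and small $h$,

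$$
v_l\le\mathrm{var}(\Delta_{e_1}^kX_l)\le h^{-d}\sup_\omega|\omega|^{2k}\kappa(\omega)\le Ch^{2\alpha-d}.
$$

Standardization therefore reduces the ratio of a border statistic to a deep statistic by at most a constant factor.

For (iii), taking a maximum cannot decrease the border statistics, and the maximum over deep voxels remains $o_{\rm p}(h^{d-\alpha})$. ∎

### A.6. Proofs of Propositions 1 and 2

For Proposition 1, let $G$ be the logistic distribution function and put $U=P_S\eta_h$. If $U=0$, then $Y$ is independent of the group and there is nothing to prove. Otherwise, let $G(a_0+aU)$ be the population logistic fit of $Y$ on $U$. Each $X_j$ with $j\in S$ is a multiple of $U$ plus a centred variable independent of $(U,Y)$. This fit therefore solves the score equations for the whole group.

The score equation for $U$ and Gaussian integration by parts give

$$
a\,E\{G'(a_0+aU)\}=E\{G'(\beta_0+\eta_h)\}.
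$$

Since $G'\le1/4$ and $\mathrm{var}(\eta_h)\le C$, we have $a\ge c$.

Next let $\mu(u)=E(Y\mid U=u)$. Jensen's inequality gives $\mu'\le\mu(1-\mu)$, so $\mathrm{logit}\,\mu$ has slope at most one. If $a>1$, then $\mu(u)-G(a_0+au)$ changes sign exactly once, at some $u_0$. Its product with $u-u_0$ then has nonzero expectation, contradicting the score equations. Hence $a\le1$. ∎

For Proposition 2, the mean of the inverse Wishart distribution gives

$$
\mathrm{var}\{T(\psi)\}=\frac{\sigma^2\,\mathrm{var}(P_S\zeta_\psi)}{n-m-2}\le\frac{C\,\mathrm{var}(\zeta_\psi)}{n}.
$$

Since $E(\hat\beta_j)=\bar\beta_j$, the bias bound follows from Theorem 1. Moreover,

$$
E\{T(\psi)\}=\mathrm{cov}(\zeta_\psi,P_S\eta_h)\to\mathrm{cov}\{\zeta_\psi,P_D\eta(x)\}.
$$

For integer $\alpha$, the variable $\zeta_\psi=c_0^{-1}\int\{(1-\nabla^2)^\alpha\psi\}X$ lies in the range of $P_D$. The limit is then $\mathrm{cov}\{\zeta_\psi,\eta(x)\}=\int\psi\,b_x$. ∎
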